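# The Size of the Free Lunch for Finely Quantized Lipschitz Functions on Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

The No-Free-Lunch theorem fails on the discrete Lipschitz class, but this does not tell us how quickly an optimum can be found. This paper studies that question for a cube of fixed dimension $D$ discretized into $n=M^D$ grid points. We assume finely quantized values, namely a Lipschitz constant $K\ge n$ and a codomain $\{0,\dots,m\}$ with $m\ge K(\ln n)^2$, and we average uniformly over the class. Random search needs $\Theta(M^D)$ evaluations to reach a minimizer. We prove that for every $D\ge3$ the least possible average is $M^{2+o(1)}$. The exponent is independent of the dimension. It is attained by an algorithm that ignores the observed values, because the optimum of a typical function lies close to a two-dimensional face of the cube. When the cube is closed up into a torus, every algorithm needs $M^{D-o(1)}$ evaluations. For $D=2$, in contrast, the subthreshold-seeker is polynomially faster than random search on both spaces.

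## 1 Introduction

The No-Free-Lunch (NFL) theorem of Wolpert and Macready [1] says that no black-box optimizer is better than another when performance is averaged over all functions. The same holds over a smaller class exactly when the class is closed under permutations of the search space [2], and a nontrivial bound on steepness destroys this closure [3]. It is therefore tempting to explain the success of search heuristics by continuity: neighbors have similar values, so a good point indicates where to look next.

Several studies have made this explanation precise. Christensen and Oppacher [4] and Whitley and Rowe [5] designed algorithms that visit more points below a threshold than random search does. Jiang and Chen [6] introduced the discrete Lipschitz class (DLC), with the discretized cube as their motivating example, and proved such an advantage on it for a generalized subthreshold-seeker. They examined the time to reach the optimum experimentally on paths, where their best variant was five to six times faster than random search.

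This leaves the size of the free lunch undetermined. Worst-case black-box complexity [7] does not measure it, since the class contains the needle-in-a-haystack functions. Instance-dependent bounds for Lipschitz optimization [8] do not say what a typical instance looks like. The closest average-case result is Odlyzko's [9], that the maximum of a simple random walk of length $n$ can be determined with $\Theta(\sqrt n)$ probes on average. We are not aware of a counterpart in higher dimensions.

This study considers the $D$-dimensional cube and torus with $n=M^D$ points, where $D$ is fixed and $M\to\infty$. All results assume fine quantization, $K\ge n$ and $m\ge K(\ln n)^2$, and concern a uniformly random member of the class. Random search then needs $\Theta(n)$ evaluations. We prove the following.

1. On the cube with $D\ge3$, the optimal average optimization time is $M^{2+o(1)}=n^{2/D+o(1)}$ (Theorems 17 and 18).
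2. For $D\ge3$, feedback increases the expected number of points found below a threshold by at most a factor $n^{o(1)}$ over the best fixed order of evaluation. This holds for thresholds down to the scale of the optimum (Theorem 19). On the torus, every algorithm needs $n^{1-o(1)}$ evaluations (Corollary 20).
3. For $D=2$, the subthreshold-seeker with a suitable threshold needs at most $n^{1-c}$ evaluations on average, for some $c>0$, on both spaces (Theorem 22).

Thus the free lunch on the cube is very large, but in dimension three and higher its polynomial part comes from the boundary. A low value requires a whole basin around it, and at the boundary only half of the basin is needed. We show that moving a point to the boundary takes the square root of the probability that it is low. Balancing this gain against the number of points on a face gives the exponent 2.

The proofs draw on the theory of random surfaces. The scale $(\ln n)^{1/D}$ of the extremes appears for integer-valued functions in [10, 11], and the extremes of the Gaussian free field with zero or periodic boundary conditions are described in [12, 13]. As a tool we need tail bounds of the type asked for by Brascamp, Lieb and Lebowitz [14]. The theorems in [14, 15] do not cover the uniform measure, so we include a proof. It combines a theorem of Cohen-Alloro and Peled [16] with a mass transport argument of the kind used in [17, 18, 19]. In the plane we adapt the deformation method of Richthammer [20] and Miłoś and Peled [21].

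Section 2 fixes the terminology. Section 3 describes typical functions in the class, and Section 4 locates their lowest points. Section 5 derives the results on algorithms, and Section 6 concludes.

## 2 A brief review of the framework

Throughout, $D\ge2$ is fixed and $M$ is large. The letters $c,C$ denote positive constants that depend only on $D$ and may change from line to line.

**Definition 1** (Cube and torus)**.** Let $V=\{1,\dots,M\}^D$ and $n=M^D$. In the *cube*, two vertices are adjacent if they differ by one in a single coordinate. In the *torus*, coordinates are read modulo $M$. We write $d(u,v)$ for the graph distance and $\|u-v\|$ for the largest coordinate distance. For an integer $1\le\rho\le M/4$, the *window* $B(v,\rho)$ is $\{u:\|u-v\|\le\rho\}$. The boundary $\partial B$ of a window $B$ consists of the vertices outside $B$ with a neighbor in $B$.

**Definition 2** (Fine DLC)**.** For positive integers $K,m$, the DLC of [6] is
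$$\mathcal L=\{F:V\to\{0,\dots,m\}\mid |F(u)-F(v)|\le K\text{ for every edge }uv\}.$$
It is *fine* if $K\ge n$ and $m\ge K(\ln n)^2$.

Fineness is compatible with objective values of $O(\log n)$ bits. From now on $\mathcal L$ is fine and $F$ is uniformly distributed on it.

**Definition 3** (Optimization time)**.** An *algorithm* $A$ evaluates distinct vertices one at a time. Its choices may depend on the graph, on $K$ and $m$, on the values already seen, and on random bits. Its *optimization time* $T(A)$ is the number of evaluations up to and including the first global minimizer.

As in the experiments of [6], the algorithm need not recognize the minimizer. The expectation $E[T(A)]$ is the NFL average over $\mathcal L$.

We mostly work with a real-valued model. Let $\Omega$ be the set of $g:V\to\mathbb R$ with $|g(u)-g(v)|\le1$ on every edge. Write $\bar g$ for the mean of $g$ and $g^\circ=g-\bar g$. The letter $f$ denotes a uniformly random point of the symmetric convex polytope $\Omega_0=\{g\in\Omega:\bar g=0\}$.

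We write $x\lesssim y$ for $x\le n^{o(1)}y$, and $x\approx y$ if also $y\lesssim x$. A quantity is *negligible* if it is eventually smaller than every fixed negative power of $n$. All estimates are uniform in $K$, $m$, the vertices and the algorithm.

## 3 Typical functions in the class

### 3.1 Nearly extremal edges

The *slack* of an edge $uv$ is $1-|f(u)-f(v)|$. By [16, Theorem 1.1], for $0<\eta\le1/8$, any $j$ distinct edges all have slack at most $\eta$ with probability at most $(C\eta)^{j/C}$.

For a constant $\eta$ chosen below, call an edge *tight* if its slack is at most $\eta$, and let $r_0=\lceil6/\eta\rceil$. Call a vertex $y$ *steep* if $|f(u)-f(y)|>r_0-3$ for some $u$ with $d(u,y)=r_0$. A *chain* is a sequence of vertices in which consecutive terms are at $\|\cdot\|$-distance at most one.

**Lemma 4** (Rarity of steep chains)**.** *There is $\eta>0$ such that the following hold for all $y\in V$ and $\ell\ge3$.*

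1. *With probability at least $1-e^{-\ell}$, in every connected set of at least $\ell$ edges touching $y$, the fraction of tight edges is less than $1/(8D)$.*
2. *A chain of steep vertices leads from $y$ to distance at least $\ell$ with probability at most $e^{-\ell/3}$.*

*Proof.* There are at most $C^j$ connected sets of $j$ edges touching $y$, and each has $2^j$ subsets. For small $\eta$, the cited bound shows that the sets of size $j$ violate part 1 with total probability at most $e^{-2j}$. Summing over $j\ge\ell$ proves part 1, in fact for all $\ell\ge1$.

Given a chain as in part 2, put $z_1=y$. As long as possible, let $z_{i+1}$ be the successor of the last vertex of the chain within distance $2r_0$ of $z_i$. This gives $j\ge\ell/(3r_0)$ steep vertices at mutual distances greater than $2r_0$, with $\|z_{i+1}-z_i\|=2r_0+1$.

From each $z_i$ starts a geodesic of length $r_0$ with total slack less than 3, so at least half of its edges are tight. These geodesics are disjoint. Add shortest paths between consecutive $z_i$. The result is a connected set with between $jr_0$ and $4Djr_0$ edges, at least $jr_0/2$ of them tight. Part 1 applies. □

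### 3.2 Tail bounds

We first record an inequality for polytopes.

**Lemma 5.** *Let $Q\subset\mathbb R^j$ be a full-dimensional convex polytope of diameter at most $\Delta$. Suppose that $Q$ contains a pyramid of volume $\beta\operatorname{vol}Q$ whose base is a facet $\Gamma$. Let $\psi\ge0$ be bounded and $C^1$ in the interior of $Q$, and let it tend to zero at $\Gamma$. Then, under the uniform measure on $Q$,*
$$E[\psi]\le2\Delta\beta^{-1}E|\nabla\psi|.$$

*Proof.* Let $p$ be the apex and let $z$ lie in the relative interior of $\Gamma$. Bounding $\psi$ by the integral of its gradient along the segment to $z$ gives
$$\int_0^1\psi(p+x(z-p))\,x^{j-1}dx\le\Delta\int_0^1|\nabla\psi(p+x(z-p))|\,x^{j-1}dx.$$
Hence $E[\psi;\text{pyramid}]\le\Delta E|\nabla\psi|$. The $L^1$ Poincaré inequality for convex domains [22] states that $E|\psi-E\psi|\le\frac\Delta2E|\nabla\psi|$. Finally, $\beta E[\psi]\le E[\psi;\text{pyramid}]+E|\psi-E\psi|$. □

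Fix an oriented edge $xy$ and a window $B=B(x,r)$. Let $b$ be the restriction of $f$ to $V\setminus B$, modulo constants. Once a representative of $b$ is fixed, the values on $B$ are uniform on the polytope $Q_b$ of its Lipschitz extensions.

Call an oriented edge $uw$ inside $B$ *open* if $f(w)-f(u)=1$ defines a facet of $Q_b$ that is the base of a pyramid in $Q_b$ of relative volume at least $|B|^{-3}$. Let $O_r$ be the event, determined by $b$, that a directed path of open edges leads from $x$ to $y$.

**Lemma 6.** *There is a constant $r_1$ such that $Prob\{O_r\}\ge1-Ce^{-cr}$ for $r_1\le r\le M/4$.*

*Proof.* For an oriented edge $uw$, consider the variable $1-f(w)+f(u)$ on $Q_b$. Let $\sigma_{uw}$ be its density at zero and $\ell_{uw}$ its maximum. The largest pyramid over the corresponding face has relative volume $\sigma_{uw}\ell_{uw}/|B|$.

*Step 1: if $\|w-x\|\le r/2+1$ and $Prob\{w\text{ is not steep}\mid b\}\ge1/(2|B|)$, then every edge $uw$ is open.*

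Condition further on the values outside $B_0=\{z:d(z,w)<r_0\}\subset B$. Suppose that they admit an extension $f$ for which $w$ is not steep. Then $|f(z)-f(w)|\le d(z,w)-3$ for all $z\notin B_0$. Let $d'$ be the graph distance after deleting $uw$. The two functions
$$\max\{f,\ f(u)+2-d'(\cdot,w)\},\qquad\min\{f,\ f(u)-2+d'(\cdot,w)\}$$
agree with $f$ outside $B_0$ and satisfy every constraint except the one on $uw$. Their increments along $uw$ are $2$ and $-2$.

Consider the polytope of extensions to $B_0$ with that constraint dropped. By the Brunn–Minkowski inequality, its section at increment 1 has at least $3^{-|B_0|}$ times the volume of any section with increment in $[-1,1]$. So the conditional density of the increment at 1 is at least $c$, and the increment $-1$ is attainable. Averaging gives $\sigma_{uw}\ge c/|B|$ and $\ell_{uw}=2$. Thus $uw$ is open if $r_1$ is large.

*Step 2: the open path.* By Lemma 4 and Markov's inequality, with probability $1-Ce^{-cr}$ the following holds for $b$: the conditional probability of a steep chain from $y$ to distance at least $r/2-2$ is at most $1/2$. Fix such a $b$.

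Let $W$ be the set of vertices reachable from $x$ along open edges, and suppose that $y\notin W$. No edge from $W$ to $B\setminus W$ is open. Say that two of these edges are linked if they lie on a common unit square, and let $\Pi$ be the linked component of $xy$.

Suppose first that $\Pi$ reaches distance more than $r/2$ from $x$. Follow linked edges from $xy$ until this first happens. Their heads form a chain from $y$ to distance at least $r/2-2$, which stays within distance $r/2+1$ of $x$. One of these heads is not steep with conditional probability at least $1/(2|B|)$. By Step 1 its edge is open, a contradiction.

Suppose instead that $\Pi$ stays within distance $r/2$ of $x$. Give each oriented edge of $\Pi$ increment 1, and all other edges increment 0. On each unit square these increments either vanish or are those of the indicator of $B\setminus W$, so they sum to zero around the square. They are therefore the increments of a function $\chi$ on the box $B$. This function is constant on the connected set $\{z\in B:\|z-x\|>r/2\}$, and we take it to be zero there.

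A point of $Q_b$ moving in the direction $\chi$ must exit through a face belonging to an edge of $\Pi$. The points that exit through the face of $uw$ lie in a prism of relative volume $\sigma_{uw}\ell_{uw}$. Hence $\sum_{uw\in\Pi}\sigma_{uw}\ell_{uw}\ge1$. Since $|\Pi|\le D|B|$, some edge of $\Pi$ is open, again a contradiction. □

Let $\mathcal E(h)=\sum_{uv}(h(u)-h(v))^2$, where the sum runs over the edges.

**Lemma 7** (Energy of a conditional mean)**.** *If a convex set $S\subset\Omega_0$ has probability $\alpha>0$, then $h=E[f\mid f\in S]$ satisfies $\mathcal E(h)\le C(1+\ln(1/\alpha))$.*

*Proof.* By the theorems of Brenier [23] and Caffarelli [24], there is a smooth map $\Phi$ from the interior of $\Omega_0$ to $S$ that carries the uniform measure to the uniform measure. Its derivative $\Phi'$ is symmetric and positive definite, with determinant $\alpha$. Let $\lambda_1,\dots,\lambda_{n-1}$ be the eigenvalues of $\Phi'$.

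Let $\theta<1$. At a boundary point $z$ of $\theta\Omega_0$ with outer normal $\nu$, we have $\langle\Phi(z),\nu\rangle\le\langle z,\nu\rangle/\theta$, because $\Phi(z)\in\Omega_0$. Applying the divergence theorem and letting $\theta\to1$ gives $E[\sum_i\lambda_i]\le n-1$. Therefore
$$E\Big[\sum_i(\lambda_i-1-\ln\lambda_i)\Big]\le\ln(1/\alpha).$$

Put $\varphi=\Phi(f)-f$, so that $h=E[\varphi]$. We regard $\varphi$ as a function of $f$ modulo constants. Let $N$ be the matrix absolute value of $\Phi'-I$, extended by zero on the constants. Then $|\partial\varphi(w)/\partial f(z)|\le\sqrt{N_{ww}N_{zz}}$.

The function $\omega(x)=x-\ln(1+x)$ is convex, with $\omega(0)=0$. It satisfies $\omega(|\lambda-1|)\le\lambda-1-\ln\lambda$, and $\omega(x)\ge\min\{x,x^2\}/4$ for $x\ge0$. Jensen's inequality in an eigenbasis shows that the numbers $\varepsilon_z=E[\omega(N_{zz})]$ satisfy
$$\sum_{z\in V}\varepsilon_z\le\ln(1/\alpha).\tag{1}$$

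Fix $xy$, $B=B(x,r)$ and $b$ as above. For an open edge $uw$ let $\xi=(\varphi(w)-\varphi(u))_+$. Since $\Phi(f)$ is Lipschitz,
$$0\le\xi\le1-f(w)+f(u)\le2.$$
Thus $\xi$ tends to zero at the facet of $uw$. Put $X=\max_{z\in B}N_{zz}$. The diameter of $Q_b$ is at most $r^C$, so Lemma 5 applied to $\xi^2$ gives
$$E[\xi^2\mid b]\le r^CE[\xi X\mid b].$$
Treating $X\le1$ and $X>1$ separately, we have $r^C\xi X\le\xi^2/2+8r^{2C}\omega(X)$. We absorb the first term, and then sum along an open path from $x$ to $y$. For $\zeta_{xy}=(\varphi(y)-\varphi(x))_+$ this yields
$$E[\zeta_{xy}^2;O_r]\le r^C\sum_{z\in B(x,r)}\varepsilon_z.$$

Now split according to the least $r\in[r_1,M/4]$ for which $O_r$ occurs, using $\zeta_{xy}\le2$ if there is none. Lemma 6 and the Cauchy–Schwarz inequality give
$$E[\zeta_{xy}]\le C\sum_re^{-cr}\Big(\sum_{z\in B(x,r)}\varepsilon_z\Big)^{1/2}+Ce^{-cM}.$$
The left side is at least $(h(y)-h(x))_+$. Square, apply Cauchy–Schwarz to the sum over $r$, and sum over all oriented edges. We obtain $\mathcal E(h)\le C\sum_z\varepsilon_z+C$, and (1) finishes the proof. □

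**Corollary 8** (Tail bounds)**.** *Let $t>0$ and let $U\subset V$ be nonempty. If $D\ge3$, then*
$$Prob\{f\ge t\text{ on }U\}\le3e^{-ct^2|U|^{1-2/D}},\qquad Prob\{f(v)\ge t\}\le3e^{-ct^D}.$$
*If $D=2$, then*
$$Prob\{f(u)-f(v)\ge t\}\le3e^{-ct^2/\ln(2+\|u-v\|)},\qquad Prob\{f(v)\ge t\}\le3e^{-ct^2/\ln n}.$$
*The same bounds hold for $-f$.*

*Proof.* Each event is convex and contains its conditional mean $h$, which has $\bar h=0$. For $D\ge3$, combine Lemma 7 with the discrete Sobolev inequality $\|h\|_{2D/(D-2)}^2\le C\mathcal E(h)$. If $f(v)\ge t$, then $t\le DM$, and $f\ge t/2$ on the graph ball of radius $t/2$ about $v$. This ball has at least $ct^D$ vertices, which gives the second bound.

For $D=2$, use the standard effective resistance bound $(h(u)-h(v))^2\le C\ln(2+\|u-v\|)\mathcal E(h)$. It also implies $h(v)^2\le C(\ln n)\mathcal E(h)$. □

### 3.3 Quantization and resampling

For $\kappa\in\{K,K+1\}$ let $a=(m+1)/\kappa$. Let $g=f+Y$, where $Y$ is independent of $f$ and uniform on $[-1,a+1]$. Then $g$ is uniform on
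$$\Sigma_\kappa=\{g\in\Omega:-1\le\bar g\le a+1\}.$$
In an expression $\lfloor\kappa g\rfloor$, the function $g$ is always defined with that value of $\kappa$.

**Lemma 9** (Quantization)**.** *For every $\mathcal S\subset\mathcal L$,*
$$c\,Prob\{\lfloor Kg\rfloor\in\mathcal S\}\le Prob\{F\in\mathcal S\}\le C\,Prob\{\lfloor(K+1)g\rfloor\in\mathcal S\}.$$

*Proof.* The set $\{z\in\mathbb R^V:\lfloor z\rfloor\in\mathcal S\}$ has volume $|\mathcal S|$ and lies in $(K+1)\Sigma_{K+1}$. With $Z_\kappa=\operatorname{vol}(\kappa\Sigma_\kappa)$, this gives
$$Z_K\,Prob\{\lfloor Kg\rfloor\in\mathcal S\}\le|\mathcal S|=Z_{K+1}\,Prob\{\lfloor(K+1)g\rfloor\in\mathcal S\}.$$
The volume $Z_\kappa$ is proportional to $\kappa^{n-1}(m+1+2\kappa)$, so $Z_{K+1}/Z_K\le(1+1/K)^n\le e$.

If $g\in[0,a)^V$, then $\lfloor Kg\rfloor\in\mathcal L$. This event has probability $1-o(1)$, because $a\ge(\ln n)^2$ and, by Corollary 8, $\max|f|\le C\ln n$ with probability $1-o(1)$. Hence $Z_K/2\le|\mathcal L|\le Z_{K+1}$. □

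When we run an algorithm on $\lfloor\kappa g\rfloor$, we extend it arbitrarily to observations that are impossible in $\mathcal L$. For a randomized algorithm, Lemma 9 is applied with the random bits fixed.

**Corollary 10** (Random search)**.** *On a fine DLC over the cube or the torus, random search has expected optimization time $\Theta(n)$.*

*Proof.* With $j$ minimizers, random search needs $(n+1)/(j+1)$ evaluations on average. It suffices to show that $j\le C$ with probability at least $1/2$.

By Lemma 9, $\min F>0$ with probability $1-o(1)$. Consider the pairs $(F,v)$ such that $\min F>0$ and $v$ is a minimizer with no neighbor of value $F(v)+K$. Lowering $F(v)$ by one maps these pairs injectively into $\mathcal L$, since $v$ becomes the unique minimizer. So the expected number of such minimizers is at most one.

When $\min F>0$, every other minimizer lies on an edge with difference exactly $K$. An increment of $f$ has a symmetric log-concave density on $[-1,1]$, so its slack is at most $x$ with probability at most $x$. By Lemma 9, the expected number of such edges is $O(n/K)=O(1)$. Markov's inequality completes the proof. □

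For a window $B=B(v,\rho)$, let $p_{v,\rho}(t)$ be the probability that a uniform Lipschitz extension to $B$ of the zero function on $\partial B$ is at most $-t$ at $v$.

Consider windows $B_i=B(v_i,\rho_i)$ such that the sets $B_i\cup\partial B_i$ are disjoint and $\sum_i\rho_i^{D+1}=o(n)$. A *fiber* consists of all members of $\Omega$ with given values outside these windows. A window $B$ is *$s$-calm* for $g$ if $|g^\circ|\le s$ on $\partial B$.

**Lemma 11** (Resampling)**.** *The means of any two members of a fiber differ by at most one. Condition $g$ on a fiber that has a member with mean in $[0,a]$. Then its restrictions to the windows are independent uniform Lipschitz extensions. If each $B_i$ with $i\in I$ is $s$-calm for some member of the fiber, then the conditional probabilities satisfy*
$$p_{v_i,\rho_i}(t+s+1)\le Prob\{g^\circ(v_i)\le-t\}\le p_{v_i,\rho_i}(t-s-1)\qquad(i\in I),$$
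$$Prob\{g^\circ(v_i)>-t\text{ for all }i\in I\}\le\prod_{i\in I}\big(1-p_{v_i,\rho_i}(t+s+1)\big).$$
*The same holds for $f$, with fibers taken modulo constants and no condition on the mean.*

*Proof.* Two members of a fiber differ by $O(\rho_i)$ on $B_i$, so their means differ by $o(1)$. A fiber with a member of mean in $[0,a]$ therefore lies in $\Sigma_\kappa$, and the conditional law is uniform on the whole fiber.

Pointwise minima and maxima of Lipschitz functions are Lipschitz. By the Holley–Preston inequality [25], the uniform extension is thus stochastically increasing in its boundary values. If $B_i$ is $s$-calm for a member $g_0$, compare its boundary values with the constants $\bar g_0\pm s$, and use $|\bar g-\bar g_0|\le1$. For the product bound, note that the event $g(v_i)\le\bar g_0-t-1$ depends only on the values in $B_i$ and implies $g^\circ(v_i)\le-t$. □

## 4 Low points in dimension three and higher

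In this section $D\ge3$. Put
$$\tau=(\ln n)^{1/D},\qquad s=\frac{\tau}{\ln\ln n},\qquad k=\lceil(\ln\ln n)^{4D}\rceil,\qquad R=k\lceil\tau\rceil.$$
Thus $R=(\ln n)^{1/D+o(1)}$. From now on *calm* means $s$-calm. Let
$$q_v(t)=Prob\{f(v)\le-t\}.$$
Estimates involving $t$ are uniform for $|t|\le C_0\tau$, where $C_0$ is any fixed constant.

### 4.1 Low points are local events

**Lemma 12** (Calm windows)**.** *A window of radius at most $R$ is calm for $f$ with probability $1-o(1)$. Given $k$ such windows whose boundaries are at mutual distances greater than $s$, the probability that none of them is calm is negligible.*

*Proof.* By Corollary 8, one window fails to be calm with probability at most $CR^De^{-cs^D}=o(1)$.

If all $k$ fail, each boundary contains a vertex with $|f|>s$, and at least $k/2$ of these values have the same sign. The graph balls of radius $s/2$ about those vertices are disjoint and contain at least $cks^D$ vertices in total. On their union, either $f\ge s/2$ throughout or $f\le-s/2$ throughout. Corollary 8 and a union bound over the vertices and signs bound the probability by
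$$(CR^D)^k\exp(-cs^Dk^{1-2/D}).$$
The first factor is $n^{o(1)}$, while $s^Dk^{1-2/D}\ge\ln n\,(\ln\ln n)^{D/3}$. □

**Lemma 13** (Locality)**.** *We have $q_v(t)\ge n^{-O(1)}$ and*
$$q_v(t+O(s))\approx q_v(t)\approx\max_{\rho\le R}p_{v,\rho}(t).$$

*Proof.* Lemmas 11 and 12 give
$$\tfrac12\max_{\rho\le R}p_{v,\rho}(t+s+1)\le q_v(t)\le\sum_{\rho\le R}p_{v,\rho}(t-s-1)+\text{negligible}.\tag{2}$$
For the upper bound, use the $k$ windows about $v$ whose radii are $\lceil\tau\rceil,2\lceil\tau\rceil,\dots,R$.

Let $1\le x=O(\tau)$, $\rho=\lceil2x\rceil$ and $B=B(v,\rho)$. Every function
$$u\mapsto-(x-\|u-v\|/2)_++\xi(u),\qquad\xi\in[-1/2,0]^B,$$
is a Lipschitz extension of zero and is at most $-x$ at $v$. The set of all extensions has volume at most $2^{|B|}$, as one sees by assigning values along a spanning forest rooted in $\partial B$. Hence $p_{v,\rho}(x)\ge4^{-|B|}$, and (2) gives $-\ln q_v(3C_0\tau)=O(\ln n)$.

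The function $-\ln q_v$ is nonnegative and nondecreasing, and it is convex because the law of $f(v)$ is log-concave. Its slope below $2C_0\tau$ is therefore $O((\ln n)/\tau)$. A shift by $O(s)$ changes it by $o(\ln n)$. The remaining assertion now follows from (2). □

**Lemma 14** (Existence of low points)**.** *Fix $\delta>0$. If $U\subset V$ is nonempty and $q_v(t)\ge n^\delta/|U|$ for every $v\in U$, then $Prob\{\min f>-t\}$ is negligible.*

*Proof.* Greedily choose $N=\lfloor|U|n^{-\delta/2}\rfloor$ vertices of $U$ at mutual distances greater than $4R$. By Lemma 13, each has a window of radius $\rho\le R$ with $p_{v,\rho}(t+s+1)\ge n^{\delta-o(1)}/|U|$.

Apply Lemma 12 to disjoint groups of $k$ windows. Except with negligible probability, at least $\lfloor N/k\rfloor$ windows are calm. On such a fiber, Lemma 11 bounds the probability that $\min f>-t$ by $\exp(-n^{\delta/2-o(1)})$. □

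### 4.2 The effect of the boundary

In this subsection the graph is the cube. Call coordinate $i$ of a vertex $v$ *free* if $R+2\le v_i\le M-R-1$.

**Lemma 15** (Square-root law)**.** *Suppose that $v_i\le M-R-1$, and let $v'$ be obtained from $v$ by replacing $v_i$ with 1. Then $q_v(t)\lesssim q_{v'}(t)$. If coordinate $i$ of $v$ is free, then*
$$q_v(t)\approx q_{v'}(t)^2.$$

*Proof.* Fix $\rho\le R$ and $B=B(v,\rho)$, with zero boundary values. Split $B$ into the slice $H=\{u\in B:u_i=v_i\}$ and the parts $B^+$ and $B^-$ above and below it. The window $B(v',\rho)$, together with its boundary constraints, is a translate of $H\cup B^+$.

Let $\mathcal H$ be the symmetric convex set of functions $\sigma$ on $H$ that satisfy the constraints inside $H$ and between $H$ and $\partial B$. Its volume is at most $2^{|H|}$. For $\sigma\in\mathcal H$, let $W^\pm(\sigma)$ be the volume of its extensions to $B^\pm$, with $W^-=1$ if $B^-$ is empty. By the Brunn–Minkowski inequality, these even functions are log-concave, so they are largest at zero. Put $w^\pm=W^\pm/W^\pm(0)\le1$.

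Both $p_{v,\rho}(t)$ and $p_{v',\rho}(t)$ have the form
$$P_w(t)=\frac{\int_{\sigma\in\mathcal H,\ \sigma(v)\le-t}w(\sigma)\,d\sigma}{\int_{\mathcal H}w(\sigma)\,d\sigma},$$
with $w=w^+w^-$ and $w=w^+$, respectively. We compare this ratio with
$$S_w(t)=\sup\{w(\sigma):\sigma\in\mathcal H,\ \sigma(v)\le-t\},$$
where the supremum of the empty set is zero.

Let $\gamma=1/|B|$. Every $\xi\in[-1,0]^H$, extended by zero, satisfies all the constraints. Taking convex combinations with it shows that
$$w((1-\gamma)\sigma+\gamma\xi)\ge(1-\gamma)^{|B|}w(\sigma)\ge w(\sigma)/4.$$
As $\xi$ varies, these combinations fill a set of volume $\gamma^{|H|}$. Their values at $v$ are at most $\sigma(v)+1$, since $|\sigma(v)|\le|B|$.

It follows that the numerator of $P_w(t)$ lies between $\gamma^{|H|}S_w(t+1)/4$ and $2^{|H|}S_w(t)$. The denominator lies between $\gamma^{|H|}/4$ and $2^{|H|}$. Because $|H|\ln|B|=O(R^{D-1}\ln R)=o(\ln n)$, we conclude that
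$$S_w(t+1)\lesssim P_w(t)\lesssim S_w(t).$$

We always have $S_{w^+w^-}\le S_{w^+}$. If coordinate $i$ is free, reflection in $H$ gives $w^-=w^+$, so $S_{w^+w^-}=(S_{w^+})^2$. Take the maximum over $\rho$ and apply Lemma 13. □

Let $V_j$ be the set of vertices with exactly $j$ free coordinates, so $|V_j|=M^{j+o(1)}$. Let $q(t)=q_{(1,\dots,1)}(t)$. We apply Lemma 15 to one coordinate at a time, first reflecting the cube in any coordinate that is at least $M-R$. This gives
$$q_v(t)\lesssim q(t)^{2^j}\qquad(v\in V_j),\tag{3}$$
with $\approx$ if all the non-free coordinates of $v$ equal 1.

The function $q$ is continuous and $q(0)=1/2$. By Corollary 8, it reaches any fixed negative power of $M$ at some $t=O(\tau)$.

**Theorem 16** (Location of the optimum)**.** *For a fine DLC over the cube with $D\ge3$, and for $0\le j\le D$,*
$$Prob\{F\text{ has a global minimizer in }V_j\}\le M^{j-2^{j-1}+o(1)}.$$
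*In particular, with probability at least $1-M^{-1+o(1)}$, every global minimizer is within distance $R$ of a two-dimensional face.*

*Proof.* Fix a small $\delta>0$ and choose $t$ with $q(t)=M^{-1/2+\delta}$. There are $(1-o(1))M$ vertices $(x,1,\dots,1)$ with $x$ free. By (3) and Lemma 13, each has $q_v(t+1)\approx M^{-1+2\delta}$. Lemma 14 gives $\min f\le-t-1$, except with negligible probability.

In that case every minimizer $v$ of $\lfloor(K+1)g\rfloor$ has $f(v)\le-t$. By (3),
$$\sum_{v\in V_j}q_v(t)\le M^{j-2^{j-1}+2^j\delta+o(1)}.$$
Apply Lemma 9 and let $\delta\to0$. The last assertion holds because $j-2^{j-1}\le-1$ for $j\ge3$. □

## 5 DLC and optimization time

### 5.1 Face-seeker on the cube

Theorem 16 suggests searching near the faces of the cube in order of increasing dimension.

**Algorithm 1** (Face-seeker)**.**

> **for** $j=0,1,\dots,D$ **do**
>
> &emsp;evaluate the vertices of $V_j$ in any order
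>
> **end for**

The algorithm uses neither $K$, nor $m$, nor the observed values.

**Theorem 17** (Performance of the face-seeker)**.** *On a fine DLC over the cube with $D\ge3$, the face-seeker has expected optimization time at most $M^{2+o(1)}$.*

*Proof.* If the first minimizer evaluated lies in $V_j$, the time is at most $|V_0|+\dots+|V_j|=M^{j+o(1)}$. By Theorem 16, the expected time is at most
$$\sum_{j=0}^DM^{2j-2^{j-1}+o(1)}.$$
For $j=0,1,2,3,4$ the exponents $2j-2^{j-1}$ are $-\frac12,1,2,2,0$, and they decrease afterwards. □

### 5.2 A matching lower bound

**Theorem 18** (Optimality of the exponent 2)**.** *On a fine DLC over the cube with $D\ge3$, every algorithm $A$ has $E[T(A)]\ge M^{2-o(1)}$. Consequently,*
$$\min_AE[T(A)]=M^{2+o(1)}.$$

*Proof.* We may assume that $A$ is deterministic, and we run it on $\lfloor Kg\rfloor$. Fix $\delta>0$ and choose $t$ with $q(t)=M^{-1/2-\delta}$. Since $j\le2^{j-1}$ for every integer $j\ge0$, estimate (3) and Lemma 13 give
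$$\sum_vq_v(t-3)\le\sum_{j=0}^DM^{j-2^{j-1}-2^j\delta+o(1)}=o(1).$$
By symmetry, $\max|f|\le t-3$ with probability $1-o(1)$.

Choose $N=M^{2-o(1)}$ vertices $v_i$ of the form $(x,y,1,\dots,1)$, with $x$ and $y$ free, at mutual distances greater than $4R$. By (3) and Lemma 13, there are windows $B_i=B(v_i,\rho_i)$ with $\rho_i\le R$ and
$$p_{v_i,\rho_i}(t+s+1)\ge M^{-2-4\delta-o(1)}.$$

Let $L=\lfloor N/4\rfloor$, and let $E_i$ be the event that the following three conditions hold:

1. $\bar g\in[a/4,3a/4]$ and $\max|g^\circ|\le t-3$;
2. $B_i$ is calm;
3. the first $L$ evaluations avoid $B_i$.

The first condition has probability $1/2-o(1)$, and the second has probability $1-o(1)$. For every $g$, the third holds for at least $3N/4$ indices. Hence $\sum_iProb\{E_i\}\ge N/3$.

Take fibers with respect to the single window $B_i$, and let $E_i^*$ be the union of the fibers that meet $E_i$. On $E_i^*$ the first $L$ evaluations still avoid $B_i$, since the algorithm sees the same values. We also have $g^\circ\ge-t+2$ outside $B_i$. Moreover $g\in[0,a)^V$, because $t+R=o(a)$, so $\lfloor Kg\rfloor\in\mathcal L$.

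Let $G_i=E_i^*\cap\{g^\circ(v_i)\le-t\}$. On $G_i$ every minimizer of $\lfloor Kg\rfloor$ lies in $B_i$. The events $G_i$ are therefore disjoint, and each implies $T(A)>L$. Lemma 11 gives
$$\sum_iProb\{G_i\}\ge\frac N3M^{-2-4\delta-o(1)}=M^{-4\delta-o(1)}.$$
By Lemma 9, the expected time on $F$ is at least $cLM^{-4\delta-o(1)}=M^{2-4\delta-o(1)}$. Let $\delta\to0$ and combine with Theorem 17. □

### 5.3 The value of feedback

The studies [4, 5, 6] measure performance by the number of good points visited. We now bound the advantage of feedback under a measure of this kind. Define the *depth* of $v$ as $(\bar F-F(v))/K$, and let $\pi_v(t)$ be the probability that it is at least $t$. By Corollary 8 and Lemma 9, the largest depth is $O(\tau)$ with probability $1-o(1)$.

**Theorem 19** (Feedback gains a subpolynomial factor)**.** *Consider a fine DLC over the cube or the torus with $D\ge3$, and fix $C_0$. Let $0\le t\le C_0\tau$ and $1\le L\le n$. For every algorithm, the expected number of points of depth at least $t$ among its first $L$ evaluations is at most*
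$$n^{o(1)}\max_{|U|=L}\sum_{v\in U}\pi_v(t).$$

The maximum is the performance of the best set of $L$ points chosen in advance.

*Proof.* The depth of $v$ in $\lfloor\kappa g\rfloor$ differs from $-f(v)$ by at most $(DM+1)/K\le1$. The event $\max|f|>\ln n$ is negligible, and for any $f$ outside it, $g\in[0,a)^V$ with conditional probability at least $1/2$. Lemmas 9 and 13 therefore give
$$\pi_v(t)\approx q_v(t).\tag{4}$$

Fix the random bits and run the algorithm on $\lfloor(K+1)g\rfloor$. If this function belongs to $\mathcal L$, then $\bar g\in[0,a]$. By Lemma 12, except with negligible probability, every $v$ has a calm window $B(v,\rho)$ with $\rho\le R$.

Let $Z_{v,\rho}$ be the event that one of the first $L$ evaluations lies in $B(v,\rho)$. It is determined by the values outside that window, and it occurs whenever $v$ is among the first $L$ points evaluated. By Lemmas 9, 11 and 13, the expectation in the theorem is at most
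$$C\sum_v\sum_{\rho\le R}Prob\{Z_{v,\rho}\}\,p_{v,\rho}(t-s-2)+\text{negligible}\ \lesssim\ E\Big[\sum_{v\in Q}q_v(t)\Big],$$
where $Q$ is the set of vertices within distance $R$ of the first $L$ points evaluated. This set can be covered by $(2R+1)^D=n^{o(1)}$ sets of size $L$. Now apply (4). □

**Corollary 20** (No polynomial free lunch on the torus)**.** *Consider a fine DLC over the torus with $D\ge3$, and fix $\epsilon\in(0,1)$. Every algorithm $A$ has $T(A)>n^{1-\epsilon}$ with probability $1-o(1)$. Hence $E[T(A)]=n^{1-o(1)}$.*

*Proof.* On the torus $q_v$ does not depend on $v$. Choose $t$ with $q_v(t)=n^{-1+\epsilon/2}$. By Lemmas 13 and 14, $\min f\le-t-1$ except with negligible probability. By Lemma 9, the minimizers of $F$ have depth at least $t$ except with negligible probability. By Theorem 19 and (4), the expected number of such points among the first $\lfloor n^{1-\epsilon}\rfloor$ evaluations is at most $n^{-\epsilon/2+o(1)}$. □

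### 5.4 Subthreshold-seeker in the plane

For $D=2$ the basin of the optimum has polynomial size, and local search can exploit it. We first need a lower bound on its depth. Miłoś and Peled [21] proved a logarithmic bound on the torus. The following variant of their argument gives the error probability that we need, on both spaces.

**Lemma 21.** *If $D=2$, there are constants $c_1,c>0$ such that $Prob\{\min f>-c_1\ln n\}\le n^{-c}$.*

*Proof.* Take $\lfloor\sqrt n\rfloor$ windows of radius $\rho=\lfloor n^{1/10}\rfloor$ that are disjoint together with their boundaries. Lemma 11 applies to them. Consider one window $B$, with center $v$.

For an edge $e$ meeting $B$, put $w_e=\lambda/(1+\ell_e)$. Here $\ell_e$ is the $\|\cdot\|$-distance from $v$ to the nearer end of $e$, and $\lambda<1/2$ is a small positive constant. Give $e$ a length equal to $w_e$ times its slack. Let $X(u)$ be the resulting distance from $\partial B$ to $u\in B$, and put $X=0$ outside $B$. The increment of $X$ along an edge is at most the slack, so both $f+X$ and $f-X$ are Lipschitz.

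Both maps $f\mapsto f\pm X$ are injective where all slacks are positive. Indeed, suppose that $f\pm X=\tilde f\pm\tilde X$ with $X\ne\tilde X$. Among the vertices where they differ, choose $u$ minimizing $\min\{X(u),\tilde X(u)\}$, and say that $X(u)<\tilde X(u)$. At the predecessor of $u$ on a shortest path for $f$, we have $X=\tilde X$ and hence $f=\tilde f$. If $e$ is the last edge of that path, then
$$\tilde X(u)-X(u)\le w_e|\tilde f(u)-f(u)|=w_e(\tilde X(u)-X(u)),$$
which is impossible.

The extensions to $B$ split into finitely many polyhedra, on each of which the signs of the increments and a forest of shortest paths are fixed. On each polyhedron the two maps are affine and triangular with respect to the forest. Their Jacobians are positive and satisfy
$$J^+J^-\ge\prod_e(1-w_e^2)\ge e^{-C\lambda^2\ln n}\ge n^{-1/4}$$
if $\lambda$ is small enough.

A simple path from $v$ to $\partial B$ has at least $\rho$ edges, and its $i$-th edge has $w_e\ge\lambda/i$. By Lemma 4, with probability at least $1-e^{-\sqrt\rho}$, every initial segment with $\ell\ge\sqrt\rho$ edges has total slack at least $\eta\ell/2$. Summation by parts then gives $X(v)\ge3c_1\ln n$ for a constant $c_1>0$.

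On each fiber, measure heights relative to the mean of one fixed member. These heights differ from the values of $f$ by at most one. Let $E_B$ be the event that $X(v)\ge3c_1\ln n$ and the height at $v$ is at most $c_1\ln n+1$. By Corollary 8, it fails with probability at most $n^{-c}$. By Markov's inequality, with probability at least $1-4n^{-c}$ the fiber is such that at least half of the events $E_B$ have conditional probability at least $1/2$.

For such a window, with all expectations conditional on the fiber,
$$\tfrac14n^{-1/4}\le E[\sqrt{J^+J^-};E_B]^2\le E[J^+]\,E[J^-;E_B].$$
By injectivity, $E[J^+]\le1$, and $E[J^-;E_B]$ is at most the probability that the height at $v$ is at most $-2c_1\ln n+1$. The windows are conditionally independent, so all of them miss this height with probability at most $\exp(-cn^{1/4})$. □

The generalized subthreshold-seeker [6] keeps a queue. It evaluates a vertex from the queue when one is available, and otherwise restarts at a uniformly random unvisited vertex. Whenever a value is at most the threshold $\theta$, it adds the unvisited neighbors of that vertex to the queue. We set the threshold after the first random evaluation $x_1$.

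**Theorem 22** (Polynomial speedup in the plane)**.** *Consider a fine DLC over the cube or the torus with $D=2$. The subthreshold-seeker with $\theta=F(x_1)-\frac12c_1K\ln n$ has expected optimization time at most $n^{1-c}$.*

*Proof.* By Lemma 9, it suffices to run the algorithm on $\lfloor(K+1)g\rfloor$. Put $h=c_1\ln n$, and let $\gamma>0$ be a small constant. By Lemma 21, Corollary 8 and Markov's inequality, the following hold together with probability at least $1-n^{-c}$:

1. $\min f\le-h$ and $|f(x_1)|\le h/10$;
2. $|f(u)-f(v)|\le h/10$ whenever $\|u-v\|\le n^\gamma$;
3. at most $n^{1-c}$ vertices have $f\le-h/4$.

Assume these conditions. Every subthreshold vertex has $f\le-h/4$, so at most $4n^{1-c}$ evaluations come from the queue.

Let $B$ be the window of radius $\lfloor n^\gamma\rfloor$ about the minimizer of $f$, which also minimizes $\lfloor(K+1)g\rfloor$. On $B$ we have $f\le-9h/10$, so all its vertices are subthreshold. Once one of them is evaluated, the minimizer is reached without another restart. Until then, each restart lands in $B$ with probability at least $n^{2\gamma-1}$.

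The conditional expected time is thus at most $1+4n^{1-c}+n^{1-2\gamma}$. When the conditions fail, the time is at most $n$. Decreasing $c$ completes the proof. □

## 6 Conclusions

This study determined the exponent of the average optimization time on the finely quantized discrete Lipschitz class, over cubes and tori of every fixed dimension $D\ge3$. On the cube the time is $M^{2+o(1)}$, against $\Theta(M^D)$ for random search. On the torus it is $M^{D-o(1)}$. The two spaces differ in a vanishing fraction of their edges, so the similarity of neighboring values does not by itself decide how large the free lunch is. In the plane, following good values gains a polynomial factor. In higher dimensions, the polynomial gain comes from knowing in advance where an optimum is likely to be.

The results have three limits. They are asymptotic, and the $o(1)$ terms decay slowly, so they make no prediction for small grids. Theorem 18 concerns the expected time and does not determine the median, since the edges and the two-dimensional faces of the cube tie at the precision of Theorem 16. Finally, the assumption $K\ge n$ is needed to pass to the real-valued model, and we have not proved that the same exponents hold for a fixed Lipschitz constant.
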